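\documentclass[a4paper]{amsart}
\usepackage{dsfont}
\usepackage[round]{natbib}

\newcommand{\cf}{\mathds{1}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bvc}[1]{\mathbf{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{trace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[How flat can a reliable rank histogram be?]{How flat can the rank histogram of a reliable ensemble forecasting system be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The extent to which serial dependence can flatten the rank histogram of a reliable ensemble forecasting system is investigated.
With $K$ possible ranks and lead time $L$, reliability requires each rank to be uniformly distributed and independent of the ranks lying at least $L$ steps in the past.
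Over all rank sequences with this property, the long--run mean of Pearson's statistic is at least $K+1-2L$.
It is shown that this value is attained if and only if $K \geq L^L/(L-1)^{L-1}$, a threshold known from the Lov\'{a}sz Local Lemma; the proof constructs reliable systems in which no rank recurs within the lead time.
For stationary ranks, the asymptotic covariance matrix of the histogram can be singular, but it retains at least $\lceil K/L \rceil - 1$ nonzero eigenvalues, and it can vanish if and only if $K \leq L$.
Between the two thresholds, the least mean is found exactly for $L = 2$, and to leading order for large $K$ with $L/K$ fixed, where it is governed by a delay differential equation.
The lower bounds hold for all reliable systems.
Attainment refers to the full class, in which ensembles for different times need not be sampled independently.
\end{abstract}
\maketitle

\section{Introduction}
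\label{sec:introduction}
Ensemble forecasts are routinely checked by recording where each verification falls among the ensemble members and collecting these ranks in a histogram~\citep{anderson96,hamill01}.
If the forecasting system is reliable, all $K$ possible ranks are equally likely and the bars should have similar heights.
Their scatter is commonly measured by Pearson's goodness--of--fit (GOF) statistic, which has mean $K-1$ when the ranks are independent.

\citet{broecker18} pointed out that the ranks need not be independent, and identified what reliability does imply.
At lead time $L$, each rank is uniformly distributed and independent of those ranks that were known when the forecast was issued, $L$ steps earlier.
From this he derived a test in which the histogram is standardised with an estimate of its asymptotic covariance matrix $\Upsilon$; see also~\citet{broecker20}.
The same property serves as the definition of rank calibration in the sequential tests of~\citet{arnold23}.
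The usual concern about serial dependence is that positive correlations make a reliable histogram look rough.
This effect is easy to quantify, as it inflates the mean of the GOF~statistic by a factor of at most $L$.

In the present paper, we ask the opposite question: how \emph{flat} can the histogram of a reliable system be?
The answer determines whether $\Upsilon$ can be inverted, as the test requires, and how small a covariance is still compatible with reliability.
There are two obstacles to flatness.
Firstly, to keep the bars level a system has to compensate for the ranks it has just produced, yet no compensation may be foreseeable $L$ steps ahead.
Secondly, the bars cannot be steered separately, since exactly one of them grows at each time.

It turns out that there are three regimes.
If $K \geq L^L/(L-1)^{L-1}$, which is roughly $eL$, a reliable system can avoid repeating any rank within the lead time, and the least long--run mean of the GOF~statistic is exactly $K+1-2L$.
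If $K \leq L$, it is zero.
In between, it exceeds both of these values; we find it to leading order for large ensembles, and exactly for $L = 2$.
We also show that for stationary ranks, $\Upsilon$ has at least $\lceil K/L \rceil - 1$ nonzero eigenvalues, and that no more can be guaranteed if $L$ divides $K$.

The closest earlier work appears to lie outside forecast verification.
The constant $(L-1)^{L-1}/L^L$ is the threshold of~\citet{shearer85} in the Lov\'{a}sz Local Lemma, for events on the integers with range of dependence $L-1$; see~\citet{liggett97}.
Our proof that the threshold is necessary is the classical one.
For $L = 2$ it equals $1/4$, and \citet{holroyd16} constructed a 1--dependent sequence of four symbols in which neighbours always differ, while an argument of Schramm reported there rules out three symbols.
Superposing copies of their sequence avoids repeats at any lead time, but uses $K = 4^{L-1}$ symbols.
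Reliability is weaker than finite dependence, and we show by a different construction that under reliability the threshold is sufficient for every $L$.
Extremal correlations of binary 1--dependent sequences were studied by~\citet{gandolfi89}, and finitely dependent sums with vanishing asymptotic variance by~\citet{janson15}.
For large ensembles we use a point process that modifies the hard--core renewal process of~\citet{costin04}, which exists only up to density $1/e$; see also~\citet{hofertemmel17}.

\section{The mean of the goodness--of--fit statistic}
\label{sec:mean}
In this section, we fix notation and express flatness in terms of repeated ranks.
Throughout, $K \geq 2$ and $L \geq 2$.
We write $Y(n)$ for the verification at time $n = 1, 2, \ldots$, and $R(n) \in \{1, \ldots, K\}$ for its rank with respect to an ensemble $\bvc{X}(n)$ of $K-1$ members.
Let $\cF_n$ be the information available at time $n$, which includes $Y(m)$ and $\bvc{X}(m)$ for $m \leq n$.
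Following~\citet{broecker18}, the system is \emph{reliable} if, given $\cF_{n-L}$, the verification $Y(n)$ and the members of $\bvc{X}(n)$ are independent draws from one distribution, which we take to be continuous.
With $\cR_n$ the sigma algebra generated by the ranks up to time $n$ (trivial for $n \leq 0$), this implies
\begin{equation}\label{equ:admissible}
\P(R(n) = k \mid \cR_{n-L}) = \frac{1}{K} \qquad \text{for all $n$ and $k$.}
\end{equation}
We call a rank sequence \emph{admissible} if it satisfies Equation~\eqref{equ:admissible}.

Conversely, every admissible sequence comes from a reliable system.
For each $n$, draw a fresh sample of $K$ independent uniform numbers, let $Y(n)$ be the $R(n)$'th smallest, and let $\bvc{X}(n)$ list the others in random order.
Let $\cF_n$ be generated by the verifications and ensembles up to time $n$.
Given $\cF_{n-L}$, the vector $(Y(n), \bvc{X}(n))$ is a uniformly random arrangement of the sample, so its components are independent and uniform.
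Note that an ensemble may here depend on the ensembles and verifications at neighbouring times, which the definition permits.
Admissible sequences also arise from ensembles of equally spaced quantiles.
Indeed, if $Y(n)$ is drawn uniformly between $(R(n)-1)/K$ and $R(n)/K$, the correct forecast at lead time $L$ is the uniform distribution, and $R(n)$ is the rank of $Y(n)$ among its quantiles $1/K, \ldots, (K-1)/K$.
We can therefore work with admissible sequences from now on.

Let $N_k$ be the number of times $n \leq N$ with $R(n) = k$, and put $c_k = (N_k - N/K)/\sqrt{N/K}$.
The GOF~statistic is
\[
t_N = \sum_{k=1}^K c_k^2 = \frac{1}{N} \sum_{n, m = 1}^N \bigl( K \cf_{\{R(n) = R(m)\}} - 1 \bigr).
\]
Terms with $|n - m| \geq L$ have mean zero.
Hence
\begin{equation}\label{equ:repeats}
\E t_N = K + 1 - 2L + \frac{2K}{N} \sum_{n=1}^N \rho(n) + O(1/N),
\end{equation}
where $\rho(n) = \sum_{l=1}^{L-1} \P(R(n+l) = R(n))$ is the expected number of repeats within the lead time.
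If the ranks are stationary, the covariance matrix of $\bvc{c} = (c_1, \ldots, c_K)$ converges to a matrix $\Gamma$.
We write $\Upsilon$ for its restriction to the $(K-1)$--dimensional space of \emph{contrasts}, the vectors whose components sum to zero.
In this case $\E t_N \to \tr \Upsilon$.

Splitting the times into residue classes modulo $L$ and applying the Cauchy--Schwarz inequality gives $\E t_N \leq L(K-1)$, and this value is reached in the limit by ranks that are constant on independent blocks of length $L$.
Our concern is the other extreme,
\[
\tau(K, L) := \inf \, \liminf_{N \to \infty} \E t_N,
\]
where the infimum is over all admissible sequences, stationary or not.
We call $\tau(K, L)$ the \emph{floor}.
It is nonincreasing in $L$, since Equation~\eqref{equ:admissible} becomes weaker as $L$ grows.
It is shown in Appendix~\ref{apx:stationary} that the floor is attained by a stationary and ergodic sequence.
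It is thus also the least value of $\tr \Upsilon$ under the assumptions of~\citet{broecker18}.

\section{Flatness attainable under serial dependence}
\label{sec:flatness}
We will treat short lead times, long lead times, and the range in between, in this order.

\medskip
\paragraph{\bfseries Avoiding repeated ranks}
Put $K_L = L^L/(L-1)^{L-1}$, and note that $K_L < eL$ and $K_L/L \to e$.

\begin{theorem}\label{thm:threshold}
There is an admissible sequence in which any $L$ consecutive ranks are almost surely distinct if and only if $K \geq K_L$.
Consequently, $\tau(K, L) \geq K + 1 - 2L$, with equality if and only if $K \geq K_L$.
\end{theorem}

The second statement follows from the first, from Equation~\eqref{equ:repeats}, and from the existence of a stationary minimiser.

To see that $K \geq K_L$ is necessary, suppose there are no repeats within the lead time.
Let $p_n$ be the probability that rank~1 does not occur up to time $n$, with $p_n = 1$ for $n \leq 0$.
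Rank~1 first occurs at time $n$ precisely if it occurs at time $n$ and has not occurred up to time $n - L$.
By Equation~\eqref{equ:admissible}, therefore, $p_{n-1} - p_n = p_{n-L}/K$.
All $p_n$ are positive, since a first zero would be followed by a negative value.
With $x_n = 1 - p_n/p_{n-1} \in (0, 1)$, the recursion reads
\[
\frac{1}{K} = x_n (1 - x_{n-1}) \cdots (1 - x_{n-L+1}), \qquad n \geq L.
\]
We multiply these identities for $n = L, \ldots, N$ and drop factors at both ends.
As $x(1-x)^{L-1} \leq 1/K_L$ on $[0, 1]$, this gives
\[
K^{-(N-L+1)} \leq \prod_{n=L}^{N-L+1} x_n (1 - x_n)^{L-1} \leq K_L^{-(N-2L+2)},
\]
and $K \geq K_L$ follows as $N \to \infty$.

This argument looks at one rank only.
For sufficiency, all $K$ ranks have to be fitted together without any loss, and the following lemma makes this possible.

\begin{lemma}\label{lem:coupling}
Let $0 < y \leq x < 1$, and let $\pi, \pi'$ be probability vectors on $\{1, \ldots, K\}$ with $\pi_i \leq x$ and $\pi'_j \leq y(1-x)$ for all $i, j$.
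Then there is a nonnegative matrix $M$ with row sums $\pi_i$ and column sums $\pi'_j$ such that $M_{ii} = 0$ and $M_{ij} \leq y \pi_i$ for all $i, j$.
\end{lemma}

\begin{proof}
Consider a network with an edge of capacity $\pi_i$ from the source to row $i$, an edge of capacity $y\pi_i$ from row $i$ to each column $j \neq i$, and an edge of capacity $\pi'_j$ from column $j$ to the sink.
We need a flow of value one.
The cheapest cut that leaves exactly the columns in a set $C$ on the side of the sink has capacity $1 - \pi'(C) + \sum_i \pi_i \min\{1, y|C \setminus \{i\}|\}$.
By the max--flow min--cut theorem, it suffices to show for every $C$ of size $m \geq 1$ that
\begin{equation}\label{equ:cut}
\pi'(C) \leq (1 - \pi(C)) \min\{1, ym\} + \pi(C) \min\{1, y(m-1)\}.
\end{equation}
We know that $\pi(C) \leq mx$ and $\pi'(C) \leq my(1-x)$.
If $y(m-1) \geq 1$, the right hand side equals one.
If $ym \leq 1$, it equals $ym - y\pi(C) \geq my(1-x)$.
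In the remaining case, $ym = 1 + \theta y$ with $0 < \theta < 1$, and the right hand side is $1 - (1-\theta) y \pi(C) \geq 1 - (1-\theta) myx$.
Inequality~\eqref{equ:cut} then follows from
\[
my(1-x) + (1-\theta) myx = (1 + \theta y)(1 - \theta x) \leq 1,
\]
which holds because $y \leq x$.
\end{proof}

Now let $K \geq K_L$, and put $x = 1/L$ and $y_l = x(1-x)^{l-1}$, so that $y_1 > \dots > y_L = 1/K_L \geq 1/K$.
At each time $n$ we keep $L$ probability vectors $\pi_n^{1}, \ldots, \pi_n^{L}$, determined by the ranks up to time $n$, such that $\pi_n^L$ is uniform and
\begin{equation}\label{equ:invariant}
\pi_n^l(j) \leq y_l \qquad \text{for all $l$ and $j$.}
\end{equation}
At time zero all of them are uniform.
Given the vectors at time $n$, we apply Lemma~\ref{lem:coupling} for each $l < L$ with $\pi = \pi_n^1$, $\pi' = \pi_n^{l+1}$ and $y = y_l$, and obtain a matrix $M^l$.
We then draw $R(n+1)$ from $\pi_n^1$.
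If the outcome is $i$, we set $\pi_{n+1}^l(j) = M^l_{ij}/\pi_n^1(i)$ for $l < L$ and take $\pi_{n+1}^L$ uniform.
Condition~\eqref{equ:invariant} is preserved, so the construction can be continued indefinitely.

The column sums of $M^l$ give $\E(\pi_{n+1}^l \mid \cR_n) = \pi_n^{l+1}$.
By induction on $l$,
\[
\P(R(n+l) = j \mid \cR_n) = \pi_n^l(j), \qquad l = 1, \ldots, L.
\]
The case $l = L$, together with the initial condition, shows that the sequence is admissible.
For $l < L$ we have $\pi_n^l(R(n)) = 0$, so no rank recurs within the lead time.
This proves Theorem~\ref{thm:threshold}.

As an aside, the proof applies unchanged to histograms with unequal bins.
If the uniform distribution in Equation~\eqref{equ:admissible} is replaced by any other, repeats can be avoided if and only if no bin has probability exceeding $1/K_L$.

\medskip
\paragraph{\bfseries Losing degrees of freedom}
In~\citet{broecker18}, the constant vector is taken to span the kernel of $\Gamma$.
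It always belongs to the kernel, but the kernel can be much larger.

\begin{theorem}\label{thm:freedom}
For every stationary admissible sequence, $\Upsilon$ has at least $\lceil K/L \rceil - 1$ nonzero eigenvalues, counted with multiplicity.
This number is attained by an ergodic sequence whenever $\lceil K/L \rceil$ divides $K$, in particular if $L$ divides $K$ or $K \leq L$.
Consequently, $\tau(K, L) = 0$ if and only if $K \leq L$.
\end{theorem}

To prove the bound, we extend the sequence to all $n \in \Z$ and, for this argument, let $\cR_n$ comprise the infinite past.
Equation~\eqref{equ:admissible} remains valid by stationarity and martingale convergence.
For a contrast $\bvc{w}$, we use the martingale decomposition of~\citet{gordin69}.
With $H_n = \sum_{l=1}^{L-1} \E(w_{R(n+l)} \mid \cR_n)$, the variables $w_{R(n)} + H_n - H_{n-1}$ are stationary martingale differences, by Equation~\eqref{equ:admissible}.
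Since $H_n$ is bounded, their variance is $\bvc{w}^T \Gamma \bvc{w}/K$.
If $\Gamma \bvc{w} = 0$, they vanish, and therefore almost surely
\begin{equation}\label{equ:bounded}
\Bigl| \sum_{k=1}^K w_k N_k \Bigr| = |H_0 - H_N| \leq 2(L-1) \max_k |w_k| \qquad \text{for all $N$.}
\end{equation}

Fix a rank $j$.
The event $R(L) = R(2L) = \dots = R(mL) = j$ has probability $K^{-m} > 0$.
It thus contains a realisation that satisfies Equation~\eqref{equ:bounded} for all $\bvc{w}$ in a basis of the kernel of $\Upsilon$.
Take the relative frequencies $N_k/N$ of this realisation at $N = mL$, and pass to a limit point as $m \to \infty$.
We obtain a probability vector that is orthogonal to the kernel of $\Upsilon$ and whose $j$'th component is at least $1/L$.
These vectors, for $j = 1, \ldots, K$, form the rows of a stochastic matrix $P$ with $\tr P \geq K/L$.
The eigenvalues of $P$ have modulus at most one, so at least $\lceil K/L \rceil$ of them are nonzero.
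As $P$ annihilates the kernel of $\Upsilon$, that kernel has dimension at most $K - \lceil K/L \rceil$, which is the claimed bound.

Suppose now that $g = \lceil K/L \rceil$ divides $K$.
Split the ranks into $g$ groups of size $K/g \leq L$, and split time into blocks of that length, with a uniformly random phase.
Independently in each block, pick a group at random and list its members in random order.
The resulting sequence is stationary, ergodic and admissible.
Bars in the same group differ by at most two, so every vector that sums to zero on each group lies in the kernel of $\Upsilon$.
These vectors form a space of dimension $K - g$.
Finally, the statement about $\tau$ follows because a stationary minimiser has $\tr \Upsilon = \tau(K, L)$.

\medskip
\paragraph{\bfseries Large ensembles}
It remains to consider $L < K < K_L$.
For $\lambda > 0$, let $q$ be the function with $q(s) = 0$ for $s < 0$ and
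\[
q(s) = 1 + \sum_{j \geq 1} \frac{(-1)^j}{j!} \max\{s - j\lambda, 0\}^j \qquad \text{for $s \geq 0$.}
\]
It equals one on $[0, \lambda]$ and solves $q'(s) = -q(s - \lambda)$ for almost all $s > 0$.
If $\lambda > 1/e$, every solution of this equation has zeros~\citep[Chapter~2]{gyori91}, and we write $z$ for the first positive zero of $q$.
Define
\[
\phi(\lambda) =
\begin{cases}
1 - 2\lambda & \text{if } \lambda \leq 1/e, \\
1 - 2\lambda - 2q(z + \lambda) & \text{if } 1/e < \lambda < 1, \\
0 & \text{if } \lambda \geq 1.
\end{cases}
\]

\begin{theorem}\label{thm:limit}
For all $K$ and $L$ we have $\tau(K, L) \geq K \phi(L/K)$.
If $K \to \infty$ and $L/K \to \lambda \in (0, \infty)$, then $\tau(K, L)/K \to \phi(\lambda)$.
\end{theorem}

The middle branch of $\phi$ is a variance.
To see this, let $1/e < \lambda \leq 1$, and note that $q$ is nonincreasing on $[0, z]$ with $\int_0^s q = 1 - q(s + \lambda)$.
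Hence $b := z - \lambda$ satisfies $\int_0^b q = 1$, and $b \geq 1$.
Let $G$ be a random variable with $\P(G > s) = q(s)$ for $0 \leq s \leq z$, and put $W = \min\{G, b\}$.
Then $\E W = 1$, and $\E \max\{W - s, 0\} = q(s + \lambda)$ for $0 \leq s \leq b$.
Integrating over $s$,
\begin{equation}\label{equ:moments}
\E W^2 = 2 \int_0^b q(s + \lambda) \, \dd s = 2 - 2\lambda - 2q(z + \lambda),
\quad \text{so} \quad \var W = \phi(\lambda).
\end{equation}
(For $\lambda = 1$ we have $W = 1$.)
The zero $z$ is simple, so $\phi$ is continuous on $(1/e, \infty)$.
On $(1/e, 1)$ it exceeds both $0$ and $1 - 2\lambda$, since $W$ is not constant and $q(z + \lambda) = -\int_b^z q < 0$.

We need two auxiliary facts, which are proved in Appendices~\ref{apx:bar} and~\ref{apx:process}.

\begin{lemma}\label{lem:bar}
If $1/e < L/K < 1$, every admissible sequence satisfies $\liminf_{N} \E c_j^2 \geq \phi(L/K)$ for each $j$.
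\end{lemma}

\begin{lemma}\label{lem:process}
For $1/e < \mu < 1$ there is a counting process $\{A(s), s \geq 0\}$ with $A(\mu) = 0$ and at most two points in any half--open interval of length $\mu$, such that $\var A(s)/s \to \phi(\mu)$ as $s \to \infty$ and
\[
\E \bigl( A(s' + \mu) - A(s + \mu) \mid A(r), r \leq s \bigr) = s' - s, \qquad 0 \leq s \leq s'.
\]
\end{lemma}

The inequality in Theorem~\ref{thm:limit} follows from Lemma~\ref{lem:bar} and Theorem~\ref{thm:threshold}.
For $\lambda \leq 1/e$, the limit follows from Theorem~\ref{thm:threshold} as well, since with $L' = \min\{L, \lfloor K/e \rfloor\}$ and $K$ large we have $K + 1 - 2L \leq \tau(K, L) \leq \tau(K, L') = K + 1 - 2L'$.
For $\lambda > 1/e$, by continuity of $\phi$, it is enough to show that
\begin{equation}\label{equ:upper}
\limsup \tau(K, L)/K \leq \phi(\mu) \qquad \text{whenever } 1/e < \mu < \min\{\lambda, 1\}.
\end{equation}
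The idea is to let $K$ independent copies $A_1, \ldots, A_K$ of the process in Lemma~\ref{lem:process} propose the heights of the bars.
The proposals then have to be corrected so that there is exactly one rank per time step and Equation~\eqref{equ:admissible} holds exactly.

Fix $0 < \epsilon \leq \mu$ with $\mu + 2\epsilon < \lambda$, and put $J = \lfloor \epsilon K \rfloor$, $\beta = J/K$ and $r = \lceil \mu/\beta \rceil$.
For large $K$ we have $(r+1)J \leq \mu K + 2J \leq L$.
Time is split into blocks of length $J$, and block $m$ receives
\[
a_j = A_j(\mu + m\beta) - A_j(\mu + (m-1)\beta) \in \{0, 1, 2\}
\]
tokens labelled $j$.
Let $\cH_m$ be generated by the processes $A_j$ up to time $m\beta$ and by the independent random numbers used below for blocks $1, \ldots, m$.
We write $\E'$ for the expectation given $\cH_{m-1}$.
Given $\cH_{m-1}$, the $a_j$ are independent with mean $\beta$, so their sum $a$ has mean $J$.

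If $a > J$, we discard $a - J$ tokens at random.
Let $D_j$ be the number of discarded tokens labelled $j$, and put $d_j = \E' D_j$ and $d = \sum_j d_j$.
The shortfall $F = \max\{J - a, 0\}$ has $\E' F = d$, because $\E' a = J$.
If $F > 0$, we add $F$ tokens with labels drawn independently from the distribution $d_j/d$.
The number $F_j$ of added tokens labelled $j$ then satisfies $\E' F_j = d_j$.
The $J$ tokens, in random order, are the ranks of block $m$.

Given $\cH_{m-1}$, each of these ranks equals $j$ with probability $(\beta - d_j + d_j)/J = 1/K$.
Further, everything in block $m$ is determined by $\cH_{m+r}$.
Two times at least $L$ apart lie in blocks whose indices differ by at least $r + 1$, so the sequence is admissible.

We now bound the corrections $\eta_j(m) = F_j - D_j$.
Since $|a_j - \beta| \leq 2$ and $a_j$ has conditional variance at most one, $d \leq \sqrt{K}$ and $\E' F^4 \leq 4K + 3K^2 \leq 7K^2$.
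Since $D_j \leq 2$, we have $\sum_j \E' D_j^2 \leq 2d$.
If $d = 0$, no tokens are added.
Otherwise, using $d_j \leq \min\{d, 1\}$ and H\"{o}lder's inequality,
\[
\sum_j \E' F_j^2 \leq d + \E' F^2 \sum_j \frac{d_j^2}{d^2}
\leq d + d^{2/3} (7K^2)^{1/3} \min\{1, 1/d\} \leq d + 2K^{2/3}.
\]
As $F_j D_j = 0$, it follows that $\sum_j \E \eta_j(m)^2 \leq 5K^{2/3}$.
Moreover $\E' \eta_j(m) = 0$, so corrections more than $r$ blocks apart are uncorrelated.
After $n$ blocks, that is for $N = nJ$,
\[
N_j - N/K = \bigl( A_j(\mu + n\beta) - n\beta \bigr) + \sum_{m=1}^n \eta_j(m).
\]
We split the last sum into residue classes modulo $r + 1$, apply Minkowski's inequality, and let $n \to \infty$ to get
\[
\sqrt{\tau(K, L)/K} \leq \sqrt{\phi(\mu)} + \sqrt{5(r+1)K^{2/3}/J}.
\]
The last term is $O(K^{-1/6})$.
This proves Equation~\eqref{equ:upper} and Theorem~\ref{thm:limit}.

\section{Examples}
\label{sec:examples}
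We will discuss three examples.
The first completes the picture at lead time two, the second concerns an ensemble of operational size, and the third shows the effect of an additional sampling assumption.

\medskip
\paragraph{\bfseries Example~1: Lead time two}
Theorems~\ref{thm:threshold} and~\ref{thm:freedom} give $\tau(2, 2) = 0$ and $\tau(K, 2) = K - 3$ for $K \geq 4$.
We claim that
\[
\tau(3, 2) = 1/4.
\]
By Equation~\eqref{equ:repeats}, this means that the least long--run probability of a repeat is $1/24$.
In particular, neighbours in a stationary 1--dependent sequence that is uniform on three symbols agree with probability at least $1/24$, which quantifies Schramm's result for uniform marginals.

Let $\bvc{y}(n)$ be the distribution of $R(n+1)$ given $\cR_n$.
Admissibility means that $\bvc{y}(0)$ and all $\E(\bvc{y}(n+1) \mid \cR_n)$ are uniform.
Starting from the uniform distribution, we update $\bvc{y}$ by the following rules and their images under relabelling of the ranks.
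\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
\bvc{y}(n) & R(n+1) = 1 & R(n+1) = 2 & R(n+1) = 3 \\ \hline
(\frac13, \frac13, \frac13) & (0, \frac12, \frac12) & (\frac12, 0, \frac12) & (\frac12, \frac12, 0) \\
(\frac12, \frac12, 0) & (0, \frac23, \frac13) & (\frac23, 0, \frac13) & \\
(\frac23, \frac13, 0) & (0, \frac12, \frac12) & (1, 0, 0) & \\
(1, 0, 0) & (\frac13, \frac13, \frac13) & &
\end{array}
\]
Each row averages to the uniform distribution.
The four types of state form an irreducible Markov chain with invariant distribution $(1, 3, 3, 1)/8$.
Only the last type leads to a repeat, and it does so with probability $1/3$.
This gives $1/24$.

For the lower bound, let $V$ be the convex hull of all permutations of the three vectors $\bvc{v}$ in the next table, and put $h(\bvc{y}) = \max_{\bvc{v} \in V} \bvc{v}^T \bvc{y}$.
\[
\begin{array}{c|c|ccc}
\bvc{v} & \bvc{u} & \bvc{v}^1 & \bvc{v}^2 & \bvc{v}^3 \\ \hline
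(7, -8, -8) & (14, -7, -7) & (-2, 1, 1) & (7, -8, -8) & (7, -8, -8) \\
(4, -2, -4) & (8, -1, -7) & (-4, 4, -2) & (7, -8, -8) & (5, -4, -16/3) \\
(1, 1, -2) & (2, 2, -4) & (-4, 4, -2) & (4, -4, -2) & (1, 1, -2)
\end{array}
\]
All $\bvc{v}^i$ lie in $V$; note that $(5, -4, -16/3) = \frac13 (7, -8, -8) + \frac23 (4, -2, -4)$.
In each row, $\bvc{u}$ is a contrast and
\[
24 \cf_{\{i = j\}} + v^i_j \geq u_j + v_i + 1 \qquad \text{for all $i, j$.}
\]
Multiply this by $\P(R(n+1) = i, R(n+2) = j \mid \cR_n)$ and sum over $i$ and $j$.
The terms $u_j$ cancel by Equation~\eqref{equ:admissible}.
Maximising over the three rows and their permutations, we find
\[
24 \, \P(R(n+1) = R(n+2) \mid \cR_n) + \E \bigl( h(\bvc{y}(n+1)) \mid \cR_n \bigr) \geq h(\bvc{y}(n)) + 1.
\]
Since $h$ is bounded on probability vectors, taking expectations and averaging over $n$ proves the claim.

The floor is a property of the histogram as a whole, since one bar alone can do better than its share of $1/12$.
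Let the conditional probability of rank~1 run through $0, \frac13, \frac12, \frac23, 1$ as long as this rank fails to occur.
When it occurs, reset the probability to $0$, or to $\frac13$ if it had reached $1$, and choose between the other two ranks by coin tosses.
In its stationary regime this sequence is admissible, and the conditional probability equals one with frequency $1/27$.
Hence $\P(R(n) = R(n+1) = 1) = 1/81$ and $\Gamma_{11} = 2/27 < 1/12$.

We also note that strong mixing assumptions do not make $\Upsilon$ invertible.
For $K \geq 4$, take independent Bernoulli variables $\zeta(n)$ whose parameter $p$ satisfies $p(1-p) = 1/K$.
Let $R(n)$ be $1$ if $\zeta(n) < \zeta(n-1)$, let it be $K$ if $\zeta(n) > \zeta(n-1)$, and otherwise draw it uniformly from the inner ranks.
This sequence is 1--dependent and admissible, and $|N_1 - N_K| \leq 1$.

\medskip
\paragraph{\bfseries Example~2: Fifty ensemble members}
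Here $K = 51$, while $K_{19} \approx 50.3$ and $K_{20} \approx 53.0$.
The floor is therefore $52 - 2L$ up to lead time~19, where it equals~14, compared with a mean of~50 for independent ranks.
For $20 \leq L \leq 50$ it is strictly larger than $\max\{52 - 2L, 0\}$, and from $L = 51$ onwards it is zero.

The bound in Theorem~\ref{thm:limit} is simple to evaluate if $2 - \sqrt{2} \leq \lambda \leq 1$.
Then $z = 2\lambda + \omega$ with $\omega = 1 - \sqrt{2\lambda - 1}$, and $W - \lambda$ is distributed as a standard uniform variable capped at $\omega$.
Hence
\[
\phi(\lambda) = \omega^3/3 - \omega^4/4 .
\]
For instance, $\tau(51, 34) \geq 51 \phi(2/3) > 0.87$.
The formula also shows that perfect flatness is approached at a cubic rate, $\phi(\lambda) \sim (1 - \lambda)^3/3$ as $\lambda \uparrow 1$.

\medskip
\paragraph{\bfseries Example~3: Independently sampled ensembles}
Suppose that the members of every ensemble are drawn from the forecast distribution with fresh random numbers, as in the autoregressive example of~\citet{broecker18}.
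More precisely, let $U(n)$ be the forecast distribution function evaluated at $Y(n)$.
Assume that the ranks are stationary and that, given all the $U(n)$, the variables $R(n) - 1$ are independent and binomial with parameters $K - 1$ and $U(n)$.
Conditioning on the $U(n)$, we get for every contrast
\[
\bvc{w}^T \Gamma \bvc{w} \geq K \, \E \var(w_{R(1)} \mid U(1)) \geq \frac{2}{K+1} \|\bvc{w}\|^2 .
\]
The last step uses that the Markov chain which draws $U$ given $R$ and then $R$ given $U$ has second eigenvalue $(K-1)/(K+1)$~\citep{diaconis08}.
In this subclass $\Upsilon$ is thus invertible, and $\E t_N$ cannot tend to zero.
Our lower bounds still apply here but need not be attained.

\section{Conclusions and outlook}
\label{sec:conclusions}
Serial dependence can make the rank histogram of a reliable system flatter as well as rougher than that of independent ranks, and reliability alone limits how far this can go.
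The least long--run mean of the GOF~statistic is $K + 1 - 2L$ precisely when $K$ reaches Shearer's threshold, and it is zero precisely when $K \leq L$.
In between, the bars can obstruct one another, as the case of three ranks shows.
For large ensembles this obstruction disappears to leading order, and the floor is $K\phi(L/K) + o(K)$.

For tests of reliability, the consequence is that invertibility of $\Upsilon$ is an assumption in its own right.
It follows neither from reliability nor from ergodicity, which guarantee only $\lceil K/L \rceil - 1$ degrees of freedom if $L$ divides $K$.
It does follow if the ensembles are sampled independently.

\medskip
\paragraph{\bfseries Outlook and future work}
The exact floor for $L \geq 3$ and $L < K < K_L$ remains open, as does the floor for independently sampled ensembles.
We also do not know whether the sequences in Theorem~\ref{thm:threshold} can be chosen $(L-1)$--dependent for $L \geq 3$.
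Finally, our results concern the mean and covariance of the histogram, and a test for histograms that are too flat would require information about the lower tail of the GOF~statistic as well.

\appendix
\section{Stationary minimisers}
\label{apx:stationary}
In this appendix, we show that the floor is attained by a stationary and ergodic sequence.
Equation~\eqref{equ:admissible} is a family of linear equations for cylinder probabilities.
The admissible laws therefore form a convex and weakly compact set, which the time shift maps into itself.
Given such a law, take a subsequence along which $\frac{1}{N} \sum_{n \leq N} \rho(n)$ tends to its limit inferior and the average of the first $N$ shifted laws converges.
The limit law is stationary and admissible, and its value of $\rho(1)$ is that limit inferior.
By Equation~\eqref{equ:repeats}, it suffices to minimise the continuous linear functional $\rho(1)$ over stationary admissible laws.
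The minimum is attained at an extreme point of this compact convex set.

Extend the minimiser to $n \in \Z$.
As noted before, $R(n)$ is then independent of $\{R(m), m \leq n - L\}$.
For every $n$, a shift invariant event agrees almost surely with an event determined by these variables.
Conditioning on an invariant event, or on its complement, thus preserves both stationarity and admissibility.
At an extreme point, every invariant event must therefore have probability zero or one.

\section{The variance of a bar}
\label{apx:bar}
In this appendix, we prove Lemma~\ref{lem:bar}.
Put $\lambda = L/K$ and fix a rank $j$.
Let $V(1), V(2), \ldots$ be independent standard uniform variables, independent of the ranks.
Place a point at $(n - 1 + V(n))/K$ whenever $R(n) = j$, and let $A(s)$ count the points in $[0, s]$.
This process is adapted to the filtration $\cG_s$ generated by the $R(n)$ and $V(n)$ with $n \leq \lfloor Ks \rfloor + 1$.
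A point beyond $s + \lambda$ has $n - L \geq \lfloor Ks \rfloor + 1$.
With $B(s) = A(s + \lambda) - s$, Equation~\eqref{equ:admissible} therefore gives
\begin{equation}\label{equ:stopping}
\E \bigl( B(\sigma') - B(\sigma) \mid \cG_\sigma \bigr) = 0
\end{equation}
for deterministic times $\sigma \leq \sigma'$.

Although $B$ is not adapted, Equation~\eqref{equ:stopping} extends to bounded stopping times.
For a stopping time $\sigma$ with finitely many values, summing increments gives $\E B(\sigma) = \E B(0)$.
Approximation from above gives the same for any bounded $\sigma$, as $B$ is right continuous and locally bounded.
Equation~\eqref{equ:stopping} follows on applying this to the stopping time that equals $\sigma'$ on an event in $\cG_\sigma$ and $\sigma$ elsewhere.

Define stopping times by $\sigma_0 = 0$ and
\[
\sigma_k = \min \bigl\{ \sigma_{k-1} + b, \; \inf\{ s \geq \sigma_{k-1} + \lambda : A(s) \geq k \} \bigr\}.
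\]
Put $\xi_k = \sigma_k - \sigma_{k-1} \in [\lambda, b]$ and $\Delta_k = A(\sigma_k + \lambda) - k$.
We claim that
\begin{align}
\E ( \xi_k - \Delta_k + \Delta_{k-1} \mid \cG_{\sigma_{k-1}} ) & = 1, \label{equ:first} \\
\E ( \xi_k^2 - 2 \xi_k \Delta_k + 2\Delta_{k-1} \mid \cG_{\sigma_{k-1}} ) & \geq \E W^2. \label{equ:second}
\end{align}
The first relation is an instance of Equation~\eqref{equ:stopping}.
For the second, we condition on an arbitrary event in $\cG_{\sigma_{k-1}}$ of positive probability and keep the symbols $\P$ and $\E$.
Write $\xi = \xi_k$, $\Delta = \Delta_k$, $\delta = \E \Delta_{k-1}$ and $\alpha(s) = A(\sigma_{k-1} + s) - k$.
For $0 \leq s < b$, put
\[
u(s) = 1 - \delta - \E \min\{\xi, s\}, \qquad v(s) = \E(\Delta \cf_{\{\xi \leq s\}}),
\]
and set $u(s) = 1$ for $-\lambda \leq s < 0$.
By Equation~\eqref{equ:stopping}, $u(s) = -\E \alpha(\min\{\xi, s\} + \lambda)$ for $0 \leq s < b$.
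If $\xi < b$, then $\Delta \geq \alpha(\xi) \geq 0$, so $v$ is nonnegative and nondecreasing.

For $\lambda \leq s < b$ we have the pathwise inequality
\[
\cf_{\{\xi > s\}} \leq -\alpha(\min\{\xi, s - \lambda\} + \lambda) + \Delta \cf_{\{\xi \leq s\}}.
\]
Indeed, if $\xi > s$, the right hand side is the positive integer $-\alpha(s)$.
If $\xi \leq s$, it is nonnegative because $\alpha$ is nondecreasing and $\Delta = \alpha(\xi + \lambda)$.
Taking expectations gives $\P(\xi > s) \leq u(s - \lambda) + v(s)$, and this is trivially true for $s < \lambda$ as well.
Since $u'(s) = -\P(\xi > s)$, the function $f(s) = u'(s) + u(s - \lambda)$ satisfies $f \geq -v$ almost everywhere on $(0, b)$.
Variation of constants yields
\[
u(s) = q(s + \lambda) - \delta q(s) + \int_0^s q(s - r) f(r) \, \dd r \geq q(s + \lambda) - \delta q(s) - v(s).
\]
The inequality uses that $v$ is nonnegative and nondecreasing, that $q \geq 0$ on $[0, b]$, and that $\int_0^b q = 1$.
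By Equation~\eqref{equ:first}, we also have $u(s) + v(s) = \E((\xi - s - \Delta) \cf_{\{\xi > s\}})$.
Integrating over $0 < s < b$ and using Equation~\eqref{equ:moments}, we obtain $\E(\xi^2/2 - \xi\Delta) \geq \E W^2/2 - \delta$.
This proves Equation~\eqref{equ:second}.

Now let $\Phi_k = B(\sigma_k)^2 - \Delta_k^2 = (\sigma_k - k)^2 - 2(\sigma_k - k)\Delta_k$, so that $\Phi_0 = 0$.
Expanding the square,
\[
\Phi_k - \Phi_{k-1} = 2(\sigma_{k-1} - k)(\xi_k - \Delta_k + \Delta_{k-1} - 1) + \xi_k^2 - 2\xi_k \Delta_k + 2\Delta_{k-1} - 1.
\]
Given $\cG_{\sigma_{k-1}}$, this has mean at least $\E W^2 - 1 = \phi$, where $\phi = \phi(\lambda)$.
For $\theta > 0$, let $\nu$ be the first $k$ with $\sigma_k \geq \theta$.
It is bounded, and $\{\nu \geq k\} \in \cG_{\sigma_{k-1}}$, so $\E \Phi_\nu \geq \phi \, \E \nu$.
Further, $\nu = \sigma_\nu + B(\sigma_\nu) - \Delta_\nu$ and $\E B(\sigma_\nu) = \E B(0) \geq 0$, so $\E \nu \geq \theta - \E \Delta_\nu$.
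Therefore
\[
\E B(\sigma_\nu)^2 \geq \phi\theta - \phi \, \E \Delta_\nu + \E \Delta_\nu^2 \geq \phi\theta - \phi^2/4.
\]
Take $\theta = N/K - \lambda$, for which $B(\theta) = N_j - N/K + \lambda$.
Since $0 \leq \sigma_\nu - \theta \leq b$, the difference $B(\sigma_\nu) - B(\theta)$ is bounded by a constant independent of $N$.
Dividing by $N/K$ proves the lemma.

\section{The proposal process}
\label{apx:process}
In this appendix, we prove Lemma~\ref{lem:process}, with $q$, $b$, $G$ and $W$ defined for the delay $\mu$.
Let $(G_k, W_k)$ be independent copies of $(G, W)$, and put $S_0 = 0$, $S_k = W_1 + \dots + W_k$ and $T_k = S_{k-1} + G_k$.
Let $A(s)$ count the $T_k$ in $[0, s]$.
Since $\mu \leq W_k \leq G_k \leq W_k + \mu$, we have
\[
S_k \leq T_k \leq S_k + \mu \leq S_{k+1}.
\]
Hence the $T_k$ are ordered with $T_{k+2} \geq T_k + \mu$, and $A(\mu) = 0$ almost surely.

The key property is that $G - \mu$ has density $\P(W > x)$ at $x \geq 0$.
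Let $E$ be an event determined by $A$ on $[0, s]$.
On $\{T_k > s\}$, it coincides with an event $E_k$ determined by $G_1, \ldots, G_{k-1}$.
Therefore
\begin{align*}
\P(E, \, s < T_k - \mu \leq s') & = \int_s^{s'} \P(E_k, \, S_{k-1} \leq r < S_k) \, \dd r \\
& = \int_s^{s'} \P(E, \, S_{k-1} \leq r < S_k) \, \dd r,
\end{align*}
where the second step uses that $S_k > r$ implies $T_k > s$.
Summing over $k$ gives $\P(E)(s' - s)$, which is the required conditional mean.

Finally, let $\nu$ be the first $k$ with $S_k > s$.
Then $|A(s) - \nu| \leq 2$ and $0 < S_\nu - s \leq b$.
Wald's identities give $\E \nu = \E S_\nu = s + O(1)$ and $\E(S_\nu - \nu)^2 = \phi(\mu) \, \E \nu$.
As $\E A(s) = s - \mu$ for $s \geq \mu$, it follows that $\var A(s)/s \to \phi(\mu)$.

\end{document}
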